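\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pr}{pr}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}

\title{Asymptotic normality of survey-weighted Spearman and Quadrant
correlations via the gains curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spearman and Quadrant rank correlations make it possible to estimate the area
under the ROC curve (AUC) from a complex survey without pairwise weights. Dey
and Zipunnikov (2019) derived the asymptotic normality of both from a
functional central limit theorem and the functional delta method. We give a
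short proof that uses neither. Both correlations can be read off one curve
whose slope lies between zero and one, and this slope bound, together with
Chebyshev's inequality, linearizes the curve. The argument i) treats the two
correlations together, ii) gives their influence functions explicitly, and
iii) covers prevalence $1/2$, which the original proof leaves out. We also
spell out two conventions behind the original statement, smoothness at the
median and existence of a limiting variance, and show that the statement is
false without either one.
\end{abstract}

\section{Introduction}

Health surveys are often used to assess how well a continuous predictor
separates cases from controls, and the assessment has to account for the
sampling design (Lumley and Scott, 2013; Iparragirre et al., 2026). Working
under the Semiparametric Gaussian Copula (SGC) of Fan et al.\ (2017), Dey and
Zipunnikov (2019) expressed AUC through Spearman and Quadrant correlations.
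Their Theorem 1 states that the survey-weighted versions of these correlations
are asymptotically normal and consistent.

Their proof follows Lumley and Scott (2013) and relies on three substantial
results: weak convergence of the weighted empirical process (Wang, 2012),
Hadamard differentiability of rank functionals, one of which has a
discontinuous score, and the functional delta method. The first is delicate.
Boistard et al.\ (2017) noted that Wang's tightness argument appears incomplete
and proved a functional limit theorem under somewhat different conditions.
Han (2026), correcting Han and Wellner (2021), gave a short route to such
theorems, under another dependence condition and with inclusion probabilities
bounded away from zero. Either route still leaves the other two steps to be
carried out. Wang and Opsomer (2011) developed a general design-based theory of
nondifferentiable estimators.

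We will replace all three steps by one deterministic inequality,
\eqref{eq:key} below, and a variance bound for a single weighted mean. No
supremum of a random process is bounded, no sample quantile is expanded, and
the central limit theorem for the design is applied to just one bounded
variable.

The ingredients have classical sources. The limit theory of two-sample rank
statistics under alternatives goes back to Chernoff and Savage (1958). Our curve
is a weighted and interpolated version of the one with which Pyke and Shorack
(1968) reproved their theorem by weak convergence. Beare and Kaji (2026) study
the related P--P process in $L^1[0,1]$, starting from Donsker's theorem, and
Denker and R\"osler (1985) gave an elementary treatment of unweighted rank
statistics by partial integration. The idea that pointwise variance bounds
suffice for a remainder that is small in probability is due to Ghosh (1971), for
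sample quantiles, and is the closest precedent for our argument. Rounding a
random shift to a finite grid is Le Cam's discretization device (van der Vaart,
1998, Section 5.7). We combine design and model randomness as Rubin-Bleuer and
Schiopu Kratina (2005) do. Our contribution is to assemble these ideas around
\eqref{eq:key} into a proof for survey data, and no result of these papers is
used in it.

Section 2 defines the statistics. Section 3 introduces the curve and links it
to them. Section 4 linearizes the curve and states the theorem, and Section 5
comments on its scope. All proofs are in the Appendix.

\section{Survey Weights and Rank Statistics}

Let $Y$ be binary with prevalence $p=\pr(Y=1)\in(0,1)$ and distribution function
$F_Y$, and let $X$ have a continuous distribution function $F_X$. Let $M_X$ be a
median of $X$ and $M_Y=\I(p>1/2)$. The Spearman and Quadrant correlations are
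\[
r_S=12E\{F_Y(Y)F_X(X)\}-3,\qquad r_Q=E[\sgn\{(Y-M_Y)(X-M_X)\}].
\]

A sample of size $n$ is drawn from a population $(Y_i,X_i)$, $i=1,\dots,N$.
Unit $i$ has inclusion indicator $I_i$ and inclusion probability $w(i)$, and
$m=\sum_i w(i)$ is the expected sample size. Put
\[
\hat N=\sum_i I_i/w(i),\qquad a_i=I_i/\{\hat Nw(i)\},\qquad
\hat p=\sum_i a_iY_i .
\]
Let $\hat F_Y$ and $\hat F_X$ be the distribution functions that give mass $a_i$
to unit $i$, let $\hat M_X$ be any median of $\hat F_X$, and let
$\hat M_Y=\I(\hat p>1/2)$. The estimators of Dey and Zipunnikov (2019) are
\[
\hat r_S=12\sum_i a_i\hat F_Y(Y_i)\hat F_X(X_i)-3,\qquad
\hat r_Q=\sum_i a_i\sgn\{(Y_i-\hat M_Y)(X_i-\hat M_X)\}.
\]

It is convenient to use the uniform variables $U=F_X(X)$ and $U_i=F_X(X_i)$.
For independent units, the $U_i$ are almost surely distinct and ordered like the
$X_i$, and we work on that event. For a bounded measurable $f(y,u)$, write
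\[
Pf=Ef(Y,U),\qquad \hat Pf=\sum_i a_if(Y_i,U_i),\qquad
\G f=\sqrt m\,(\hat Pf-Pf).
\]

\section{The Gains Curve}

\subsection{Introduction to the curve}

The population gains curve is $H(t)=\pr(Y=1,U\le t)$, $0\le t\le1$. It is
nondecreasing and $1$-Lipschitz. Hence it is differentiable almost everywhere,
and $H(t)=\int_0^t h$ with $0\le h\le1$, where $h=H'$ if the derivative exists
and $h=0$ otherwise.

Under SGC, $Y=\I(V_1>\Delta)$ and $U=\Phi(V_2)$ for a standard bivariate normal
pair $(V_1,V_2)$ with correlation $r\in(-1,1)$. Then $H$ is differentiable
throughout $(0,1)$, with
\[
h(t)=\Phi\left\{\frac{r\Phi^{-1}(t)-\Delta}{\sqrt{1-r^2}}\right\}.
\]
This differentiability is the only property of SGC that we need.

\begin{definition}
Split $(0,1]$ into consecutive intervals $J_i$ of lengths $a_i$, one for each
sampled unit, in increasing order of $X_i$. Put $\hat y(t)=Y_i$ for $t\in J_i$.
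The \textbf{sample gains curve} is $\hat C(t)=\int_0^t\hat y$.
\end{definition}

Let $\hat F(t)=\sum_i a_i\I(U_i\le t)$ and
$\hat H(t)=\sum_i a_iY_i\I(U_i\le t)$. The units with $U_i\le t'$ fill exactly
the interval $(0,\hat F(t')]$, so $\hat C\{\hat F(t')\}=\hat H(t')$. Since
$\hat C$ is $1$-Lipschitz,
\begin{equation}\label{eq:key}
|\hat C(t)-\hat H(t')|\le|t-\hat F(t')|\qquad(0\le t,t'\le1).
\end{equation}
This inequality compares the rank statistic $\hat C(t)$ with two ordinary
weighted means, and it leaves us free to choose $t'$.

\subsection{Bridging the curve and rank statistics}

For a curve $L$ on $[0,1]$, define
\[
B_S(L)=3-6L(1)+12L(1)\Big\{L(1)-\int_0^1L\Big\},\qquad
B_Q(L)=L(1)-2L(1/2).
\]

\begin{lemma}\label{lem:bridge}
For $T\in\{S,Q\}$, we have $r_T=B_T(H)$ and
$|\hat r_T-B_T(\hat C)|\le12\max_i a_i$.
\end{lemma}

Appendix \ref{app:bridge} contains the proof. Apart from $\hat C(1)=\hat p$,
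the Quadrant correlation thus involves one value of the curve, and the Spearman
correlation involves its integral. The median of $Y$ has dropped out, which is
why $p=1/2$ needs no separate treatment.

\section{Complex Survey Designs}

\subsection{Linearization of the curve}

We use Assumptions A1--A3 of Dey and Zipunnikov (2019), restated in Appendix
\ref{app:linear}. They require an independent and identically distributed
population, comparable inclusion probabilities, design variances of order $1/m$
for variables with bounded moments of some order $q>2$, and a central limit
theorem for weighted means. Limits refer to the joint law of the population and
the sample.

\begin{lemma}\label{lem:moment}
Under A1 and A2, $\hat N/N\to1$ and $n/m\to1$ in probability, and
$\max_i a_i=O_p(1/m)$. Moreover, there are random variables $\kappa\in[0,1]$ with
$1/\kappa=O_p(1)$ such that, for every measurable $f$ with $0\le f\le1$,
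\begin{equation}\label{eq:moment}
E\{(\kappa\,\G f)^2\}\le2(Pf)^{2/q}.
\end{equation}
\end{lemma}

In particular, $\G f=O_p(1)$ for each bounded $f$, and $\G f=o_p(1)$ along any
nonrandom sequence of indicators with $Pf\to0$.

\begin{lemma}\label{lem:linear}
Let $\phi_t(y,u)=\{y-h(t)\}\I(u\le t)$, and define $R(t)$ by
\[
\sqrt m\{\hat C(t)-H(t)\}=\G\phi_t+R(t).
\]
Under A1 and A2, $R(t)=o_p(1)$ at every $t\in(0,1)$ where $H$ is differentiable,
and $\int_0^1|R(t)|\,dt=o_p(1)$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:linear}.

\subsection{Asymptotic normality}

Let $\mu=E(YU)$. Up to additive constants, the influence functions will be
\begin{align*}
f_S(y,u)&=(12\mu-6)y+12p\{yu-H(u)\},\\
f_Q(y,u)&=y-2\{y-h(1/2)\}\I(u\le1/2).
\end{align*}
Let $\tau_T^2=\var f_T(Y,U)$, and let $v_T$ be $m$ times the design variance of
the Horvitz--Thompson mean of $f_T(Y_i,U_i)-Pf_T$.

\begin{theorem}\label{thm:main}
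Suppose that A1--A3 hold, and let $T\in\{S,Q\}$.
\begin{enumerate}
\item[(i)] $\sqrt n(\hat r_T-r_T)=O_p(1)$, so $\hat r_T$ is consistent.
\item[(ii)] If $T=Q$, let $H$ be differentiable at $1/2$, as it is under SGC.
Then
\begin{equation}\label{eq:main}
\sqrt n(\hat r_T-r_T)=\G f_T+o_p(1)=v_T^{1/2}Z_1+(m/N)^{1/2}Z_2+o_p(1),
\end{equation}
where $(Z_1,Z_2)$ converges in distribution to a pair of independent
$N(0,1)$ and $N(0,\tau_T^2)$ variables. Consequently,
\[
\sqrt n(\hat r_T-r_T)\to N(0,\sigma_T^2)
\]
in distribution whenever the total variance $v_T+(m/N)\tau_T^2$ converges in
probability to a constant $\sigma_T^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. This is Theorem 1 of Dey and Zipunnikov
(2019), with two conventions of that paper made explicit. The first is
smoothness at the median, which their standing SGC model supplies. The second is
that the asymptotic variance exists. Their proof takes a limiting covariance
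kernel for the weighted distribution functions as given, and Boistard et al.\
(2017) had observed that the assumptions of Wang (2012), from which theirs are
taken, seem to lack such a condition. We need only the limit of one number.
Appendix \ref{app:scope} shows that this follows from convergence of the kernel.
It also shows that the original assumptions do not imply a centered normal limit
if either convention is dropped.

\section{Discussion}

The proof works because a rank cutoff and a fixed cutoff select nested sets of
units. The weight of the cases between the two cutoffs cannot exceed the total
weight between them, whatever the design. The design therefore enters the
linearization only through the size of the weights and the variance of one
weighted mean. It may be informative, and the sampling fraction may tend to zero.

Since $\sqrt m(\hat p-p)=\G y$, the ordinary delta method extends the expansion
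\eqref{eq:main} to differentiable functions of $(\hat p,\hat r_S,\hat r_Q)$.
For AUC, which involves an absolute value, this excludes the value $1/2$.
Like the original theorem, ours does not cover ties in $X$ or the estimation of
$\sigma_T^2$.

\appendix
\section{Appendix: Technical details and proofs}

\subsection{Proof of Lemma \ref{lem:bridge}}\label{app:bridge}

Take any binary $Y'$ and uniform $U'$, and let $L(t)=\pr(Y'=1,U'\le t)$. We have
$F_{Y'}(Y')=1-L(1)+L(1)Y'$, $E(Y'U')=L(1)-\int_0^1L$ and $E\sgn(U'-1/2)=0$.
Hence, for either $b\in\{0,1\}$,
\[
12E\{F_{Y'}(Y')U'\}-3=B_S(L),\qquad E\{(Y'-b)\sgn(U'-1/2)\}=B_Q(L).
\]
The pair $(Y,U)$ gives $r_T=B_T(H)$, because $\sgn(Y-b)=Y-b$ and
$\sgn(X-M_X)=\sgn(U-1/2)$ almost surely. The pair $(\hat y(t),t)$ under Lebesgue
measure gives
\[
B_S(\hat C)=12\sum_i\hat F_Y(Y_i)\int_{J_i}t\,dt-3,\qquad
B_Q(\hat C)=\sum_i(Y_i-\hat M_Y)\int_{J_i}\sgn(t-1/2)\,dt,
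\]
with sums over the sample. The right endpoint of $J_i$ is $\hat F_X(X_i)$, so
$|t-\hat F_X(X_i)|\le a_i$ on $J_i$. This proves the bound for $S$. By the
definition of a median, $J_i$ lies to the left of $1/2$ if $X_i<\hat M_X$ and to
the right if $X_i>\hat M_X$. So the sums for $B_Q(\hat C)$ and $\hat r_Q$ agree
term by term, except for at most one unit with $X_i=\hat M_X$, where they differ
by at most $a_i$. \qed

\subsection{Assumptions and proofs of Lemmas \ref{lem:moment} and
\ref{lem:linear}}\label{app:linear}

We consider a sequence of populations and designs, with the index suppressed.
The sizes $N$ and $m$ are nonrandom and tend to infinity, while $n$ may be
random. Let $E_d$ and $\var_d$ denote design moments given the population,
including any design variables. For $z\in\mathbb R^N$, put
\[
\bar z_N=\frac1N\sum_i z_i,\qquad
\bar z_w=\frac1N\sum_i\frac{I_iz_i}{w(i)},\qquad
\|z\|_q=\Big(\frac1N\sum_i|z_i|^q\Big)^{1/q},
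\]
so that $E_d\bar z_w=\bar z_N$. The conditions on the design hold for almost
every sequence of populations.

\begin{assumption}
The pairs $(Y_i,X_i)$ are independent copies of $(Y,X)$.
\end{assumption}

\begin{assumption}
(i) There are positive constants with $K_L\le Nw(i)/m\le K_U$ for all $i$.
(ii) For some $q>2$, $m\var_d(\bar z_w)$ stays bounded whenever $\|z\|_q$ does.
\end{assumption}

\begin{assumption}
For a nondegenerate variable $z$ with finite fourth moment,
$\var_d(\bar z_w)>0$, and the design law of
$(\bar z_w-\bar z_N)/\var_d(\bar z_w)^{1/2}$ converges to $N(0,1)$.
\end{assumption}

The original A3 also covers vectors and requires a consistent variance
estimator, neither of which we use. The original A4 is recalled in Appendix
\ref{app:scope}.

Let $K$ be the maximum of $m\var_d(\bar z_w)$ over $\|z\|_q=1$. Applying A2(ii)
to the maximizers shows that $K=O_p(1)$, and by homogeneity
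\begin{equation}\label{eq:var}
m\var_d(\bar z_w)\le K\|z\|_q^2\qquad(z\in\mathbb R^N).
\end{equation}
If A2(ii) is read more narrowly, as applying only to variables that do not change
along the sequence, then \eqref{eq:var} follows from A4 instead; see Appendix
\ref{app:scope}.

\begin{proof}[Proof of Lemma \ref{lem:moment}]
The bounded variables $z_i=1$ and $z_i=Nw(i)/m$ both have $\bar z_N=1$, and their
weighted means $\bar z_w$ are $\hat N/N$ and $n/m$. By \eqref{eq:var} and
Chebyshev's inequality, both ratios tend to one in probability. By A2(i),
$\max_i a_i\le K_U/(K_Ln)=O_p(1/m)$.

Put $\kappa=\min(1,\hat N/N)/\sqrt{1+K}$, so that $1/\kappa=O_p(1)$. An empty
sample has vanishing probability and gives $\kappa=0$, so we may set all
statistics to zero on that event. For $z_i=f(Y_i,U_i)-Pf$, we have
\begin{equation}\label{eq:ht}
(\hat N/N)\,\G f=\sqrt m\,\bar z_w ,
\end{equation}
and $mE_d(\bar z_w^2)\le K\|z\|_q^2+m\bar z_N^2$ by \eqref{eq:var}. Jensen's
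inequality, A1 and $m\le N$ now give
\[
E\{(\kappa\,\G f)^2\}\le E(\|z\|_q^2)+mE(\bar z_N^2)
\le(E|z_1|^q)^{2/q}+E(z_1^2).
\]
Since $E|z_1|^q\le E(z_1^2)\le Pf\le1$, this proves \eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
With $D(t)=\sqrt m\{\hat F(t)-t\}$, the remainder is
\begin{equation}\label{eq:R}
R(t)=\sqrt m\{\hat C(t)-\hat H(t)\}+h(t)D(t).
\end{equation}
Fix a point $t\in(0,1)$ of differentiability and a real number $s$, and put
$t'=t-s/\sqrt m$, which lies in $(0,1)$ for large $m$. The probability that $U$
falls between $t$ and $t'$ tends to zero, so Lemma \ref{lem:moment} gives
\begin{align*}
\sqrt m\{\hat F(t')-t\}&=D(t')-s=D(t)-s+o_p(1),\\
\sqrt m\{\hat H(t')-\hat H(t)\}&=\sqrt m\{H(t')-H(t)\}+o_p(1)=-h(t)s+o_p(1).
\end{align*}
By the second line,
$R(t)=\sqrt m\{\hat C(t)-\hat H(t')\}+h(t)\{D(t)-s\}+o_p(1)$. By \eqref{eq:key}
and the first line, therefore,
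\begin{equation}\label{eq:shift}
|R(t)|\le2|D(t)-s|+o_p(1)\qquad\text{for every fixed }s.
\end{equation}
Let $\varepsilon>0$. Since $D(t)=O_p(1)$, there is a $b$ with
$\limsup\pr\{|D(t)|>b\}\le\varepsilon$. Apply \eqref{eq:shift} to each of the
finitely many points $s$ of an $\varepsilon$-net of $[-b,b]$. When $|D(t)|\le b$,
one of them is within $\varepsilon$ of $D(t)$. Thus
$\limsup\pr\{|R(t)|>3\varepsilon\}\le\varepsilon$, which proves $R(t)=o_p(1)$.

Next, \eqref{eq:R} and \eqref{eq:key} with $t'=t$ give $|R(t)|\le2|D(t)|$ for all
$t$, so $E[\{\kappa R(t)\}^2]\le8$ by \eqref{eq:moment}. A sequence that is
bounded in $L^2$ and tends to zero in probability tends to zero in $L^1$. Hence
$E|\kappa R(t)|\to0$ for almost every $t$. By Fubini's theorem and bounded
convergence, $E(\kappa\int_0^1|R|)\to0$. Since $1/\kappa=O_p(1)$, it follows that
$\int_0^1|R|=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

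By Lemmas \ref{lem:bridge} and \ref{lem:moment}, we may replace
$\sqrt n(\hat r_T-r_T)$ by $\sqrt m\{B_T(\hat C)-B_T(H)\}$.

For $T=Q$, this equals $\G y-2\G\phi_{1/2}-2R(1/2)=\G f_Q-2R(1/2)$. It is always
$O_p(1)$, because $|R(1/2)|\le2|D(1/2)|$. If $H$ is differentiable at $1/2$, it
is $\G f_Q+o_p(1)$ by Lemma \ref{lem:linear}.

For $T=S$, note that $\mu=p-\int_0^1H$ and put $\hat\mu=\hat p-\int_0^1\hat C$.
Since $\int_0^1\phi_t(y,u)\,dt=y(1-u)-p+H(u)$, integrating the expansion in
Lemma \ref{lem:linear} gives
\[
\sqrt m(\hat\mu-\mu)=\G\{yu-H(u)\}+o_p(1).
\]
In particular $\hat\mu\to\mu$ in probability, and so
\[
\sqrt m\{B_S(\hat C)-B_S(H)\}
=(12\hat\mu-6)\,\G y+12p\sqrt m(\hat\mu-\mu)=\G f_S+o_p(1).
\]
This proves (i) and the first equality in \eqref{eq:main}.

Now let $z_i=f_T(Y_i,U_i)-Pf_T$. If $\tau_T=0$, then $\G f_T=v_T=0$ almost surely
and the remaining claims are trivial. Otherwise put
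\[
Z_1=(\bar z_w-\bar z_N)/\var_d(\bar z_w)^{1/2},\qquad Z_2=\sqrt N\,\bar z_N .
\]
Then $\sqrt m\,\bar z_w=v_T^{1/2}Z_1+(m/N)^{1/2}Z_2$, and \eqref{eq:ht} gives the
second equality in \eqref{eq:main}. The variable $Z_2$ is determined by the
population. Hence A3, bounded convergence and the classical central limit
theorem give
\[
Ee^{\mathrm i\alpha Z_1+\mathrm i\beta Z_2}
=E\big(e^{\mathrm i\beta Z_2}E_de^{\mathrm i\alpha Z_1}\big)
=e^{-\alpha^2/2}Ee^{\mathrm i\beta Z_2}+o(1)
\to e^{-\alpha^2/2-\beta^2\tau_T^2/2}.
\]
Finally, suppose that the total variance converges to $\sigma_T^2$. Every
subsequence has a further subsequence along which $m/N$ has a limit $\lambda$.
Along it, $v_T\to\sigma_T^2-\lambda\tau_T^2$ in probability, and Slutsky's lemma
gives the limit $N(0,\sigma_T^2)$. This limit does not depend on $\lambda$, so the
whole sequence converges to it. \qed

\subsection{Remarks on the assumptions}\label{app:scope}

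The following remarks compare our hypotheses with the original ones. With
$\xi_i=I_i-w(i)$, the fourth assumption of Dey and Zipunnikov (2019) is as
follows.

\begin{assumption}
Uniformly over distinct $i,j,k,l$, the quantities
\[
\frac{N^4}{m^2}|E_d(\xi_i\xi_j\xi_k\xi_l)|,\qquad
\frac{N^3}{m^2}|E_d(\xi_i^2\xi_j\xi_k)|,\qquad
\frac{N^2}{m^2}E_d(\xi_i^2\xi_j^2)
\]
stay bounded.
\end{assumption}

\emph{The narrow reading of A2(ii).} Assumptions A2(i) and A4 imply
\eqref{eq:var} with $q=4$, so the theorem holds under A1--A4 on either reading.
Indeed, $|\xi_j|\le1$ and $|\xi_j|\le\xi_j^2+w(j)$, whence
\[
E_d(\xi_i^4)\le w(i),\qquad
|E_d(\xi_i^3\xi_j)|\le E_d(\xi_i^2\xi_j^2)+w(i)w(j).
\]
Together with A2(i) and A4, this gives
$|E_d(\xi_i\xi_j\xi_k\xi_l)|\le cm^2/N^e$ for every quadruple with $e$ distinct
indices, where $c=O_p(1)$. Four indices have $15$ possible patterns of
coincidence. By the inequality of arithmetic and geometric means, the sum of
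$|z_iz_jz_kz_l|$ over a pattern with $e$ distinct indices is at most
$N^e\|z\|_4^4$. Expanding the fourth power of
$\bar z_w-\bar z_N=\sum_i\xi_iz_i/\{Nw(i)\}$ therefore yields
\[
\{m\var_d(\bar z_w)\}^2\le m^2E_d\{(\bar z_w-\bar z_N)^4\}
\le15cK_L^{-4}\|z\|_4^4 .
\]

\emph{A limiting covariance kernel gives a limiting variance.} Define the total
variance for any bounded $f$ as we did for $f_T$. Its square root is a seminorm
in $f$, and by \eqref{eq:var} this seminorm is at most $2\sqrt{1+K}\sup|f|$.
Suppose that the corresponding covariances of the indicators $\I(y=b,u\le t)$
converge in probability to constants. Then so does the total variance of any
finite linear combination of them, and hence of any uniform limit of such
combinations. Both $f_S$ and $f_Q$ are limits of this kind.

\emph{A condition on the variance is needed.} Let $X$ and $Y$ be independent,
which is SGC with $r=0$ and gives $\tau_T>0$. Let $N$ be even and select units
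independently. In the first design $w(i)=1/2$, and in the second $w(i)$
alternates between $1/4$ and $3/4$. Both designs have $m=N/2$ and satisfy
A1--A4, with A3 following from Lindeberg's theorem. Their total variances
converge to $\tau_T^2$ and $4\tau_T^2/3$. Now use the first design if $Y_1=1$ and
the second otherwise. Assumptions A1--A4 still hold. The contribution of unit $1$
to $\sqrt m\,\bar z_w$ is negligible, so by \eqref{eq:main} the limit of
$\sqrt n(\hat r_T-r_T)$ is the mixture
$pN(0,\tau_T^2)+(1-p)N(0,4\tau_T^2/3)$, which is not normal.

\emph{Smoothness at the median is needed for $\hat r_Q$.} Use the first design
and let $Y=\I(1/2<U\le3/4)$, so that $H(1/2)=0$. With probability tending to one,
$\hat F(3/4)\ge1/2$, and then $\hat C(1/2)=\max\{0,1/2-\hat F(1/2)\}$. By Lemma
\ref{lem:bridge},
\[
\sqrt n(\hat r_Q-r_Q)=\G y-2\max\{0,-D(1/2)\}+o_p(1).
\]
The pair $(\G y,D(1/2))$ has a centered normal limit with positive variances.
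The limit of $\sqrt n(\hat r_Q-r_Q)$ therefore has a strictly negative mean.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Beare, B. K. and Kaji, T. (2026). Convergence in distribution of the P-P
process in $L^1[0,1]$. arXiv:2601.18390.

\item Boistard, H., Lopuha\"a, H. P. and Ruiz-Gazen, A. (2017). Functional
central limit theorems for single-stage sampling designs.
\emph{Ann. Statist.} \textbf{45}, 1728--1758.

\item Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency
of certain nonparametric test statistics. \emph{Ann. Math. Statist.}
\textbf{29}, 972--994.

\item Denker, M. and R\"osler, U. (1985). Some contributions to Chernoff--Savage
theorems. \emph{Statist. Decisions} \textbf{3}, 49--76.

\item Dey, D. and Zipunnikov, V. (2019). Connecting population-level AUC and
latent scale-invariant $R^2$ via Semiparametric Gaussian Copula and rank
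correlations. arXiv:1910.14233.

\item Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional
semiparametric latent graphical model for mixed data.
\emph{J. R. Statist. Soc. B} \textbf{79}, 405--421.

\item Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles
and an application. \emph{Ann. Math. Statist.} \textbf{42}, 1957--1961.

\item Han, Q. (2026). Corrections to ``Complex sampling designs: uniform limit
theorems and applications''. arXiv:2612.17738.

\item Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit
theorems and applications. \emph{Ann. Statist.} \textbf{49}, 459--485.

\item Iparragirre, A., Lumley, T. and Barrio, I. (2026). Design-based inference
for the AUC with complex survey data. arXiv:2603.28320.

\item Lumley, T. and Scott, A. J. (2013). Two-sample rank tests under complex
sampling. \emph{Biometrika} \textbf{100}, 831--842.

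\item Pyke, R. and Shorack, G. R. (1968). Weak convergence of a two-sample
empirical process and a new approach to Chernoff--Savage theorems.
\emph{Ann. Math. Statist.} \textbf{39}, 755--771.

\item Rubin-Bleuer, S. and Schiopu Kratina, I. (2005). On the two-phase framework
for joint model and design-based inference. \emph{Ann. Statist.} \textbf{33},
2789--2810.

\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\item Wang, J. C. (2012). Sample distribution function based goodness-of-fit test
for complex surveys. \emph{Comput. Statist. Data Anal.} \textbf{56}, 664--679.

\item Wang, J. C. and Opsomer, J. D. (2011). On asymptotic normality and variance
estimation for nondifferentiable survey estimators. \emph{Biometrika}
\textbf{98}, 91--106.
\end{list}

\end{document}
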